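# Necessary and Sufficient Conditions for Hierarchical Best Policy Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonsson, Kaufmann, Tedeschi and Steccanella (2026) give two conditions under which parallel hierarchical reinforcement learning (HRL) is learnable, and ask whether they can be made more general. We prove that they cannot for acyclic subproblems that are specified by their possible transitions. If the conditions hold for the deterministic members of such a class and fail for any other member, then some hierarchy has infinite sample complexity. If they hold throughout the class, the leading term of the sample complexity is that of a flat problem with the state-action space of one subproblem. For subproblems with ranked exits, the only obstruction is a choice between a sure exit and a lottery over a better and a worse one. Deciding its absence is coNP-complete. An example shows that necessity fails once cycles are allowed.

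## 1 Introduction

In hierarchical reinforcement learning (HRL), a high-level policy calls subproblem policies, each trained on its own local reward. The high-level problem is a semi-Markov decision process (SMDP) whose dynamics depend on those policies. Two subproblem policies can have almost the same local value and yet end in different states. Solving the subproblems accurately may therefore reveal little about the SMDP.

Jonsson et al. (2026) exclude this behavior with two conditions. The local suboptimality of a policy must bound the error in its final state distribution, and it must bound the error in the flat reward collected. Under these conditions their algorithm HBPI-UCRL uses $\widetilde O(SA\mathbf H^4H^6/\varepsilon^2)$ episodes, where $SA$ is the size of a subproblem and $\mathbf H,H$ are the two horizons. In their examples, optimal subproblem policies reach a single state with probability one. They leave open which problems satisfy the conditions, whether weaker conditions suffice, and whether only goal-directed subproblems are learnable.

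We answer these questions for acyclic subproblems and *hereditary* model classes, in which prior knowledge says only that certain transitions are impossible.

- **The conditions are necessary.** Suppose they hold on the deterministic kernels of the class. A violation by any other kernel, however slight, makes the sample complexity infinite (Theorem 3.1). For binary local rewards and sparse flat rewards, uniqueness of the SMDP already implies both conditions, with exactly the constants of Jonsson et al. (Corollary 3.2).
- **With ranked exits there is a single obstruction.** A class is learnable if and only if it contains no *gamble*, a configuration with one random transition. Equivalently, one policy is optimal for a whole nested family of goals (Theorem 3.3). Termination in a single state is not required.
- **No intermediate rates occur.** On a hereditary class that satisfies the conditions, the horizon factor in the leading term drops from $\mathbf H^4H^6$ to $\mathbf H^2H^2$. For sparse rewards it drops from $\mathbf H^2H^2$ to $1$. Both new factors are optimal (Theorem 4.1).

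Section 2 fixes the model. Section 3 states the lower bounds and the characterization, and Section 4 gives the algorithm. Sections 5 and 6 discuss related work and limitations. The proofs are in the appendices.

**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\delta_j$ for a point mass. The symbol $\widetilde O$ hides logarithmic factors. In informal comparisons it also hides a factor $S+\log(1/\delta)$, which appears both in our bounds and in those of Jonsson et al.

## 2 Hierarchical Reinforcement Learning

We use the model of Jonsson et al. (2026). The subproblems share $S$ states, at most $A$ actions per state, a horizon $H$ and an unknown kernel $P$. A *row* is a pair $\rho=(s,a)$ with $a$ available in $s$. A row is *random* if it has at least two successors, and a kernel is *deterministic* if it has no random row.

All rewards are known and lie in $[0,1]$. For a deterministic policy $\pi=(\pi_h)_{h\le H}$ started in $s$, let $V_P^\pi(s;\mathcal R)$ be the expected sum of a reward $\mathcal R$. Let $\mu_P^\pi(s)$ be the distribution of the final state $s_{H+1}$.

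A *hierarchy* consists of local rewards $\mathcal R^1,\dots,\mathcal R^K$, a finite flat state space with initial state $\sigma_1$, maps $f,\mathbf g,g$, and a flat reward $\mathcal Y_{\mathbf s}$ for each high-level state $\mathbf s$. An episode has $\mathbf H$ calls, and hence $N=\mathbf HH$ transitions. In flat state $\sigma$, the SMDP policy $\boldsymbol\pi$ selects a subproblem $k$. The policy $\pi^k$ then runs for $H$ steps from $g(\sigma)$ and collects $\mathcal Y_{\mathbf g(\sigma)}$. The next flat state is $f(\mathbf g(\sigma),s_{H+1})$.

There are finitely many hierarchical policies $\theta=(\boldsymbol\pi,\pi)$. The expected flat return $J_\theta(P)$ of each is a polynomial in $P$. The target value is

$$v(P)=\max_{\boldsymbol\pi}J_{(\boldsymbol\pi,\pi^*)}(P),$$

where $\pi^{*,k}$ is optimal for $\mathcal R^k$ from every state. If the choice of $\pi^*$ matters, it is made by a *tie-breaking rule*, which may be any function of $P$.

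**Sample complexity.** Fix a hierarchy and a class $\mathcal K$ of kernels. Let $\tau(\mathcal K,\varepsilon,\delta)$ be the least $T$ for which some learner has the following guarantee. On every $P\in\mathcal K$, with probability at least $1-\delta$, it stops within $T$ episodes and returns $\theta$ with $|J_\theta(P)-v(P)|\le\varepsilon$. If there is no such $T$, we set $\tau=\infty$.

**The two conditions.** The conditions do not involve $f$ or $\sigma_1$. They concern only a *library*, by which we mean a finite set of local rewards and a finite set of flat rewards. A hierarchy is *built from* a library if all its rewards belong to the library.

Let $\kappa\ge1$. A kernel satisfies $(\mathrm A_\kappa)$ if

$$\|\mu_P^{\pi^*}(s)-\mu_P^\pi(s)\|_1\le2\kappa\Delta,\qquad |V_P^{\pi^*}(s;\mathcal Y)-V_P^\pi(s;\mathcal Y)|\le\kappa\Delta, \tag{1}$$

where $\Delta=V_P^{\pi^*}(s;\mathcal R)-V_P^\pi(s;\mathcal R)$. This is required for every local reward $\mathcal R$, flat reward $\mathcal Y$, state $s$, policy $\pi$, and policy $\pi^*$ optimal for $\mathcal R$. Assumption 3.1 of Jonsson et al. is $(\mathrm A_1)$.

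A kernel is *well-posed* if both left-hand sides in (1) vanish whenever $\Delta=0$. The optimal subproblem policies then induce a unique SMDP, which Jonsson et al. take as a prerequisite for learning.

**Hereditary and acyclic classes.** A class is *hereditary* if, together with $P$, it contains every kernel whose support is contained in that of $P$. The basic example is the class $\mathcal K(G)$ of all kernels supported on a graph $G$ of allowed transitions. A general hereditary class is a union of such classes, so the learner need not know the graph.

A class is *acyclic* if it has a fixed set of absorbing, reward-free terminal states, no kernel has any other cycle, and every path reaches a terminal state within $H$ steps. Every subproblem with step-dependent transitions takes this form when the step is added to the state.

For acyclic classes we adopt a convention that lets flat rewards detect the final state. Each terminal state is entered through its own *door*, a state with one action that leads only there. The indicator of each door is a flat reward in the library.

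## 3 Necessity of the Conditions

Our main result is the following lower bound, proved in Appendix B.

**Theorem 3.1.** *Let $\mathcal K$ be hereditary and acyclic. Suppose that $(\mathrm A_\kappa)$ holds for every deterministic kernel in $\mathcal K$ but fails for some kernel in $\mathcal K$. Then there are a hierarchy built from the library and an $\varepsilon>0$ such that*

$$\tau(\mathcal K',\varepsilon,\delta)=\infty$$

*for every $\delta<1/2$, every tie-breaking rule and every dense subset $\mathcal K'\subseteq\mathcal K$.*

Since $\mathcal K'$ may be any dense subset, promising the learner a generic kernel does not help. The proof also shows that the qualitative requirement of uniqueness implies the quantitative conditions.

**Corollary 3.2.** *Let $\mathcal K$ be a hereditary acyclic class of well-posed kernels. Then $(\mathrm A_\kappa)$ holds on $\mathcal K$ for some finite $\kappa$, and the least such $\kappa$ is the same as for the deterministic kernels of $\mathcal K$.*

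*If the local rewards take values in $\{0,1\}$, the first inequality in (1) holds with $\kappa=1$ and the second with $\kappa=H$. If moreover no call can collect flat reward above $1$, then $(\mathrm A_1)$ holds on $\mathcal K$.*

**Ranked exits.** We next identify the learnable classes when the local reward depends only on how the subproblem ends. An acyclic subproblem is *ranked* if it ends through one of the exits $0,\dots,m$, as follows. Exit $j$ begins a private corridor without choices, which pays total local reward $j$ and leads to the $j$-th door. There is no other local reward, and flat rewards are paid only at doors.

A *gamble* is a kernel with exactly one random row $\rho$, together with a state $s$ from which $\rho$ can be reached, such that:

- $\rho$ has two successors, whose best reachable exits are $j_0$ and $j_1$;
- the best exit $j$ reachable from $s$ without using $\rho$ satisfies $j_0<j<j_1$.

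The smallest gamble is a state with one action that leads to exit $1$ and another that leads to exit $0$ or $2$.

**Theorem 3.3.** *For a ranked subproblem and a hereditary acyclic class $\mathcal K$, the following are equivalent.*

1. *$\mathcal K$ contains no gamble.*
2. *For every $P\in\mathcal K$, every optimal subproblem policy maximizes the probability of an exit of rank at least $j$, simultaneously for all $j$ and all initial states.*
3. *Every $P\in\mathcal K$ satisfies $(\mathrm A_1)$.*
4. *For all $\varepsilon,\delta\in(0,1)$, every hierarchy built from the library has $\tau(\mathcal K,\varepsilon,\delta)<\infty$.*
5. *For some $\varepsilon,\delta\in(0,1/2)$, every hierarchy built from the library has $\tau(\mathcal K,\varepsilon,\delta)<\infty$.*

The proof is in Appendix C. Statement 2 gives the sense in which learnable subproblems must be goal-directed: their solution never trades the probability of one goal against that of another.

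With two exits there is no gamble. With three, the criterion is already hard to check, as we show in Appendix D.

**Proposition 3.4.** *Given the acyclic graph $G$ of a ranked subproblem, deciding whether $\mathcal K(G)$ satisfies the statements of Theorem 3.3 is coNP-complete. This holds even with three exits and two actions.*

**An example with many exits.** Take a binary tree and replace each internal node by a *trial*, an arbitrary acyclic graph with two ends called pass and fail. The leaves are the exits. Rank them so that, at every trial, all leaves below pass outrank all leaves below fail.

Passing is strictly better than failing, so an optimal policy maximizes the probability of passing each trial it reaches. For every threshold $j$, passing is also at least as good as failing. Statement 2 follows, and with it $(\mathrm A_1)$.

If every action in a trial may lead to either end, each choice of action has to be learned, and the optimal exit distribution can be any distribution on the leaves. The conditions therefore cover much more than termination in a single state.

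## 4 Learning at the Flat Rate

This section allows cycles. Let $B\ge1$ bound the flat return of every episode that has positive probability under some kernel in $\mathcal K$. One can always take $B=N$, and $B=1$ for sparse rewards.

**Theorem 4.1.** *Fix a hierarchy, and suppose that one of the following holds.*

*(a) $\mathcal K$ is hereditary and satisfies $(\mathrm A_\kappa)$. In this case set $D=13\kappa N$.*

*(b) $\mathcal K$ is convex, and $v$ does not depend on tie-breaking anywhere on $\mathcal K$. In this case set $D=4\sqrt N$.*

*Then*

$$\tau(\mathcal K,\varepsilon,\delta)=\widetilde O\left(SA\Big(S+\log\frac1\delta\Big)\Big(\frac{B^2}{\varepsilon^2}+\frac{DB}{\varepsilon}\Big)\right).$$

**The algorithm.** Put

$$\phi_0=\frac{\varepsilon^2}{64B^2}\wedge\frac{\varepsilon}{2DB},\qquad \beta=(S+1)\log(1+NT)+\log\frac{2SA}{\delta},$$

where $T$ is the least positive integer with $T\phi_0\ge1000\,SA\beta\log_2(1+NT)$.

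After $t$ episodes, let $n^t(\rho)$ be the visit counts and $\widehat P^t$ the empirical rows. Let $\mathcal C^t$ be the set of all kernels $Q$ such that

$$n^t(\rho)\,\mathrm{KL}\big(\widehat P^t(\cdot|\rho)\,\|\,Q(\cdot|\rho)\big)\le\beta$$

for every visited row. This set is compact and convex. Set $w^t(\rho)=1\wedge(4\beta/n^t(\rho))$, which equals $1$ on unvisited rows. Writing $\rho_1,\dots,\rho_N$ for the rows used in an episode, define

$$U_\theta^t(Q)=\mathbb E_Q^\theta\Big[1\wedge\sum_{i=1}^Nw^t(\rho_i)\Big],\qquad \phi^t=\max_\theta\max_{Q\in\mathcal C^t}U_\theta^t(Q).$$

While $\phi^t>\phi_0$, the learner plays a maximizing $\theta$. It then selects a kernel $Q\in\mathcal K\cap\mathcal C^t$, which in case (a) must equal $\widehat P^t$ on the visited rows. It returns subproblem policies that are optimal for $Q$, together with the best SMDP policy for them under $Q$.

The analysis in Appendix E follows $v$ along a segment of kernels. There it is a continuous function that switches between values of fixed policies, so it moves no faster than they do. Heredity supplies such a segment, because an empirical row is supported inside the true row.

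**Comparison with HBPI-UCRL.** For $\kappa=1$ and $\varepsilon\le1$, the bounds are as follows.

| Rewards | Jonsson et al. (2026) | Theorem 4.1(a) |
|---|---|---|
| General | $SA\mathbf H^4H^6/\varepsilon^2$ | $SA\mathbf H^2H^2/\varepsilon^2$ |
| Sparse | $SA\mathbf H^2H^2/\varepsilon^2$ | $SA/\varepsilon^2+SA\mathbf HH/\varepsilon$ |

The new leading terms are optimal for small $\delta$. To see this, let $H$ be at least a large constant times $\log S$. Take a balanced deterministic tree whose $\Theta(SA)$ leaf rows each lead to one of two exits. Pay the same local and flat reward after the better exit, either once or at every remaining step.

This class is hereditary and satisfies $(\mathrm A_1)$. An episode is one pull of a Bernoulli bandit, scaled by $B=1$ or $B=\Theta(N)$, and $v$ is the best mean. For small $\eta$ and $\delta$, finding an $\eta$-optimal arm among $n$ Bernoulli arms takes $\Omega(n\eta^{-2}\log(1/\delta))$ pulls (Mannor and Tsitsiklis, 2004). This gives $\Omega(SAB^2\varepsilon^{-2}\log(1/\delta))$ episodes.

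**An example with a cycle.** Case (b) is a sufficient condition of a different kind from (1). In Appendix F we use it to show that acyclicity cannot be removed from Theorem 3.1.

**Proposition 4.2.** *There is a subproblem with six states, horizon $5$ and a cyclic graph $G$ with the following properties. All kernels in $\mathcal K(G)$ are well-posed, so Theorem 4.1(b) applies to every hierarchy built from it. The deterministic kernels satisfy $(\mathrm A_1)$. Yet $(\mathrm A_\kappa)$ fails on $\mathcal K(G)$ for every finite $\kappa$.*

## 5 Related Work

The model, the two conditions and the questions we address come from Jonsson et al. (2026). They give examples that violate the conditions, but do not prove a lower bound. Their target is the value of a recursively optimal policy in the sense of Dietterich (2000). Wen et al. (2020) and Drappo et al. (2024) prove regret bounds under other structural assumptions. Robert et al. (2023) prove a polynomial lower bound for goal-conditioned HRL. We know of no earlier characterization of the subproblems for which parallel HRL is learnable.

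The closest structural results are in probabilistic verification. Junges and Spaan (2022) observe that a subroutine can be solved out of context if it has a single exit or no choices, and they discuss subroutines with a success and a failure exit. These are sufficient criteria for planning in a known model.

Le Roux and Pérez (2018) characterize when one state is never worse than another, over all kernels with a given support, and prove the question coNP-complete. Proposition 3.4 embeds a comparison of this kind. Their reduction uses disjoint paths in general directed graphs, while ours must produce an acyclic graph.

Multi-affine functions attain their extrema at vertices, a fact that underlies parameter lifting (Quatmann et al., 2016). It transfers linear inequalities between two *fixed* policies from deterministic to random kernels. It does not give Theorem 3.1, because the optimal policy changes with the kernel. Lemma A.2 shows that every failure caused by such a change produces a discontinuity. The step from a discontinuity to a lower bound is Le Cam's two-point method.

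Our exploration rule follows the idea of maximizing an error bound used by Kaufmann et al. (2021). Horizon-free rates for flat problems are known for reward-free exploration (Zhang et al., 2021) and for likelihood-based confidence sets (Wang et al., 2024). That a continuous selection of Lipschitz functions on a convex set is Lipschitz goes back at least to Hager (1979). We apply this idea to $v$, with distance measured by Fisher information.

## 6 Discussion

On well-posed hereditary acyclic classes, the conditions of Jonsson et al. cannot be replaced by anything weaker, while their horizon dependence can be reduced to that of a flat problem. These conclusions have three limits.

First, the lower bounds use their two-sided criterion. A learner that only needs $J_\theta\ge v-\varepsilon$ may ignore the local rewards and maximize $J_\theta$ directly.

Second, Theorem 3.1 needs its hypothesis on deterministic kernels. Suppose one action earns local reward $1$ surely, and another earns it with unknown probability $p$ and ends elsewhere. The kernel with $p=1$ is ill-posed. Yet if ties favor the first action, there is nothing to learn.

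Third, our algorithm is not computationally efficient, and the set of all kernels satisfying $(\mathrm A_1)$ need not be hereditary or convex. Theorem 4.1 therefore does not replace the guarantee of HBPI-UCRL on that set. We leave open whether its rate can be achieved in polynomial time.

## A Ordered Kernels

Fix a hereditary acyclic class $\mathcal K$ and a finite-dimensional real vector space with a linear functional $\ell$. Assign a vector $o(\rho)$ to each row of a non-terminal state, and a vector $o(e)$ to each terminal state $e$. The *outcome* of a path is the sum of the vectors of its rows and of its terminal state.

The expected outcomes of deterministic history-dependent policies form finite sets, given by

$$\Omega_P(e)=\{o(e)\},\qquad \Omega_P(\rho)=o(\rho)+\sum_uP(u|\rho)\,\Omega_P(u),\qquad \Omega_P(s)=\bigcup_a\Omega_P(s,a).$$

The middle expression is a Minkowski sum over the successors of $\rho$.

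Let $C$ be a convex cone containing $0$, with $\ell>0$ on $C\setminus\{0\}$. Write $y\succeq y'$ if $y-y'\in C$. This partial order is preserved by sums and convex combinations. A greatest element of a set is the unique maximizer of $\ell$ on that set. We call $P$ *ordered* if every $\Omega_P(s)$ has a greatest element, which we denote by $W_P(s)$.

Fix a topological order for $P$, and use it also for all kernels with smaller support. A row $(z,a)$ is *leading* if no state before $z$ has a random row.

**Lemma A.1.** *Let $\rho=(z,a)$ be a leading row of $P$. For each state $s$ there are finite, possibly empty sets $\Omega^-(s)$ and $\Gamma(s)$ such that*

$$\Omega_Q(s)=\Omega^-(s)\cup\big(\Gamma(s)+\Omega_Q(\rho)\big)$$

*whenever $Q$ is obtained from $P$ by replacing row $\rho$ with a distribution on states after $z$. Here $\Omega^-(s)$ contains the outcomes of policies that avoid $\rho$, and $\Gamma(s)$ contains the sums of $o$ along paths from $s$ to $z$.*

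*Proof.* We go backwards through the topological order. After $z$, the set $\Gamma(s)$ is empty. At $z$, we have $\Gamma(z)=\{0\}$, and $\Omega^-(z)$ is the union over the other rows of $z$. Before $z$ every row is deterministic, so the recursion only takes unions of translates, which preserves the stated form. ∎

The next lemma describes a smallest kernel that is not ordered.

**Lemma A.2.** *Suppose that all deterministic kernels in $\mathcal K$ are ordered. Let $P\in\mathcal K$ be an unordered kernel with the fewest positive entries, and let $\rho$ be a leading random row of $P$. Then $\rho$ has exactly two successors, which can be labeled $u_0,u_1$ so that the following holds for some state $s$.*

*The sets $\Omega^-(s)$, $\Gamma(s)$ and $\Omega_P(u_i)$ have greatest elements $M$, $\gamma$ and $W(u_i)$. The points $L_i=\gamma+o(\rho)+W(u_i)$ satisfy*

$$\ell(L_0)<\ell(M)<\ell(L_1),\qquad L_0,M,L_1\text{ are not collinear}. \tag{2}$$

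*Proof.* For each successor $u$ of $\rho$, let $P^u$ be the kernel that sends $\rho$ to $u$ surely. It is ordered by minimality. The set $\Omega_P(u)$ does not depend on row $\rho$, so it has a greatest element $W(u)$. Put $Z_u=o(\rho)+W(u)$. Then $Z=\sum_uP(u|\rho)Z_u$ is the greatest element of $\Omega_P(\rho)$.

Choose $s$ such that $\Omega_P(s)$ has no greatest element, and drop $s$ from the notation. For each $u$, the greatest element of $\Omega_{P^u}(s)$ lies in one of the two sets of Lemma A.1. Hence at least one of the following holds:

- (i) $\Omega^-$ has a greatest element $M$, which dominates $\Gamma+Z_u$;
- (ii) $\Gamma$ has a greatest element $\gamma$, and $\gamma+Z_u$ dominates $\Omega^-$.

If (i) held for all $u$, averaging would make $M$ greatest in $\Omega_P(s)$. If (ii) held for all $u$, then $\gamma+Z$ would be greatest. So both cases occur, and both $M$ and $\gamma$ exist.

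Every point $\gamma+Z_u$ is now comparable with $M$, but their average $\gamma+Z$ is not. Some of these points are therefore strictly below $M$ and some strictly above.

Suppose that every pair of a lower and a higher point were collinear with $M$. Then all the points would lie on one line through $M$ with direction in $C$. Every point of this line is comparable with $M$, including $\gamma+Z$, which is a contradiction. So some pair $u_0,u_1$ satisfies (2).

Let $P_p$ send $\rho$ to $u_1$ with probability $p$ and to $u_0$ otherwise. Put $L_p=(1-p)L_0+pL_1$. Every element of $\Omega_{P_p}(s)$ is dominated by $M$ or by $L_p$. By (2) there is a $p^*\in(0,1)$ with

$$\ell(L_{p^*})=\ell(M),\qquad L_{p^*}\ne M. \tag{3}$$

Thus $\ell$ has two maximizers on $\Omega_{P_{p^*}}(s)$, and $P_{p^*}$ is unordered. By minimality, $\rho$ has no third successor. ∎

We will also use a consequence of the last paragraph. The unique maximizer of $\ell$ on $\Omega_{P_p}(s)$ is $M$ for $p<p^*$, and it is $L_p$ for $p>p^*$.

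## B Proof of Theorem 3.1

We first record two standard facts.

**Lemma B.1.** *If $v(P)$ does not depend on tie-breaking, then $v$ is continuous at $P$ under every tie-breaking rule.*

*Proof.* Let $P_n\to P$. Every subsequence has a further subsequence along which the same policy $\theta=(\boldsymbol\pi,\pi^*)$ defines $v(P_n)$. The optimality of $\pi^*$, and that of $\boldsymbol\pi$ given $\pi^*$, are non-strict polynomial inequalities in the kernel. They therefore hold at $P$, and $v(P_n)=J_\theta(P_n)\to J_\theta(P)=v(P)$. ∎

**Lemma B.2.** *Let $(P_p)_{p\in[0,1]}$ be a segment in $\mathcal K$ and let $p^*\in(0,1)$. Suppose that $v(P_p)$ does not depend on tie-breaking for $p\ne p^*$, and that its one-sided limits at $p^*$ differ by more than $2\varepsilon$. Then $\tau(\mathcal K',\varepsilon,\delta)=\infty$ for every dense $\mathcal K'\subseteq\mathcal K$, every tie-breaking rule and every $\delta<1/2$.*

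*Proof.* By Lemma B.1 and density, there are kernels $P_n^+,P_n^-\in\mathcal K'$ that converge to $P_{p^*}$ and satisfy $\lim|v(P_n^+)-v(P_n^-)|>2\varepsilon$. We also have $\max_\theta|J_\theta(P_n^+)-J_\theta(P_n^-)|\to0$. So for large $n$, no output is correct for both kernels.

Fix $T$ and a learner. Couple its runs on the two kernels one transition at a time. They differ during the first $T$ episodes with probability at most

$$TN\max_\rho\|P_n^+(\cdot|\rho)-P_n^-(\cdot|\rho)\|_1,$$

which tends to zero. The two probabilities of a correct answer within $T$ episodes thus sum to at most $1+o(1)$. For large $n$ this is less than $2(1-\delta)$. ∎

*Proof of Theorem 3.1.* Take a local reward $\mathcal R$ for which (1) fails. Let the outcome of a path be $(r,m,y)$, where $r$ is its local return, $m$ is the point mass at its terminal state, and $y$ lists its returns under the flat rewards of the library. Set $\ell(r,m,y)=r$ and

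$$C=\{(r,m,y):\|m\|_1\le2\kappa r,\ \|y\|_\infty\le\kappa r\}.$$

An optimal Markov policy is also optimal among history-dependent policies. In an ordered kernel its outcome is therefore $W_P(s)$, and (1) holds for $\mathcal R$. Hence some kernel in $\mathcal K$ is unordered.

In a deterministic kernel, every outcome is that of a single path, and so of a Markov policy. Condition $(\mathrm A_\kappa)$ thus makes all deterministic kernels ordered.

Apply Lemma A.2. The points in (3) have the same local return, so they differ in $m$ or in $y$. The state $s$ is non-terminal, so each coordinate of $m$ equals the expected return of a door indicator. In either case, the two points differ in the return of some flat reward $\mathcal Y$.

Consider the hierarchy with one high-level state, $f$ and $g$ acting as the identity on subproblem states, initial state $s$, local reward $\mathcal R$ and flat reward $\mathcal Y$. Calls after the first stay in a terminal state. So $v(P_p)$ is the $\mathcal Y$-coordinate of $M$ for $p<p^*$ and of $L_p$ for $p>p^*$, regardless of tie-breaking. Its one-sided limits differ, and Lemma B.2 completes the proof. ∎

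*Proof of Corollary 3.2.* There are finitely many deterministic kernels and policies. Well-posedness therefore gives a least finite $\kappa$ that works for the deterministic kernels. If this $\kappa$ failed elsewhere, the proof above would give a hierarchy in which $v$ is discontinuous at $P_{p^*}$. This contradicts Lemma B.1, since $P_{p^*}$ is well-posed.

For binary local rewards and a deterministic kernel, $\Delta$ is an integer. If $\Delta=0$, both left-hand sides in (1) vanish. If $\Delta\ge1$, the first is at most $2$ and the second is at most the largest flat return of a call. This proves the claims about the second inequality and about $(\mathrm A_1)$. For the first inequality alone, apply the result to the library whose only flat rewards are the door indicators. ∎

## C Proof of Theorem 3.3

Inside a corridor all policies coincide, so we may treat the exits as terminal states. Let $o(\rho)=0$, and let exit $j$ have vector $\delta_j$. Outcomes are then exit distributions. Put $\mathrm{tail}_j(y)=\sum_{i\ge j}y_i$ and

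$$\ell(y)=\sum_jjy_j=\sum_{j=1}^m\mathrm{tail}_j(y),\qquad C=\{y:\mathrm{tail}_0(y)=0,\ \mathrm{tail}_j(y)\ge0\text{ for all }j\}.$$

The order is stochastic dominance. Point masses are totally ordered, so every deterministic kernel is ordered.

**1 implies 2.** If all kernels are ordered, statement 2 holds. Otherwise take $P,\rho,s,u_0,u_1$ from Lemma A.2. Here $\gamma=0$ and $L_i=W(u_i)$. If $\rho$ is the only random row, then $L_0,M,L_1$ are point masses and (2) describes a gamble. We show that a second random row contradicts minimality.

Send $\rho$ to $u_0$, and let $\rho'$ be a leading random row of the resulting kernel. Write this row as a mixture of two distributions with strictly smaller supports. Varying the mixing weight gives kernels $Q_x$ for $x\in[0,1]$, with the original row at some $q\in(0,1)$. All $Q_x$ are ordered by minimality. Define

$$F_0(x)=W_{Q_x}(u_0),\qquad F(x)=W_{Q_x}(s),\qquad F_1(x)=W_{Q_x}(u_1).$$

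At $x=q$ these points are $L_0,M,L_1$. We will show that (2) persists up to $x=0$ or up to $x=1$.

*Step 1: how the points move.* The greatest element $Z_x$ of $\Omega_{Q_x}(\rho')$ is affine in $x$. Orient the segment so that $\ell(Z_0)\le\ell(Z_1)$. We claim that each of the three functions is either constant or of the form $Z_{x\vee c}$ with $c\in[0,1)$.

By Lemma A.1 applied to $\rho'$, each function is the greatest element of $E$ or of $E\cup\{Z_x\}$, for a set $E$ that does not depend on $x$. In the first case it is constant. In the second case put $b=\max_E\ell$, with $b=-\infty$ if $E$ is empty. The function equals $Z_x$ when $\ell(Z_x)\ge b$, and it equals a fixed maximizer of $\ell$ on $E$ when $\ell(Z_x)\le b$.

If $b\ge\ell(Z_1)$, the function is constant. If $b\le\ell(Z_0)$, take $c=0$. Otherwise define $c$ by $\ell(Z_c)=b$. Both descriptions apply at $x=c$, so the fixed maximizer is $Z_c$. This proves the claim.

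*Step 2: the points stay non-collinear on $I=[0,q]$ or on $I=[q,1]$.* The non-constant functions take values on the line $\Lambda$ through $Z_0$ and $Z_1$. By (2), there are at most two of them. If there are none, either interval works.

If there is one, the line through the two constant points meets $\Lambda$ in at most one point. The moving point avoids that point at $x=q$ and moves monotonically along $\Lambda$. It therefore avoids it on at least one of the two intervals.

If there are two, the constant point lies off $\Lambda$. The distance between the moving points is proportional to $|(x\vee c)-(x\vee c')|$. This is positive at $q$ and does not decrease as $x$ decreases. So $I=[0,q]$ works.

*Step 3: the strict inequalities persist on $I$.* The row $\rho$ is still leading in $Q_x$. Let $\Omega_x^-$ be the set of outcomes from $s$ that avoid it. By Lemma A.1, $F(x)$ is the greatest element of $\Omega_x^-\cup\{F_0(x)\}$. On $I$ we have $F(x)\ne F_0(x)$. Hence $\ell(F_0(x))<\ell(F(x))$, and $F(x)$ is greatest in $\Omega_x^-$.

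Sending $\rho$ to $u_1$ in $Q_x$ also gives an ordered kernel, by minimality. Since $F(x)\ne F_1(x)$, this forces $\ell(F(x))\ne\ell(F_1(x))$ on $I$. Both functions are continuous by Step 1. The inequality $\ell(F)<\ell(F_1)$ therefore extends from $q$ to all of $I$.

Finally, take the endpoint $x\in\{0,1\}$ of $I$. Let $\rho$ mix $u_0$ and $u_1$ so that its value ties with $F(x)$. As in (3), the resulting kernel is unordered. It has fewer positive entries than $P$ because the support of $\rho'$ has shrunk. This is the required contradiction.

**2 implies 3.** Let $y$ be the optimal exit distribution minus that of another policy. Then $y\in C$ and $\Delta=\sum_{j\ge1}\mathrm{tail}_j(y)$. Hence

$$\|y\|_1=\sum_{j=0}^m|\mathrm{tail}_j(y)-\mathrm{tail}_{j+1}(y)|\le2\Delta.$$

Flat rewards are paid at doors and lie in $[0,1]$, so the flat values differ by at most $\|y\|_1/2\le\Delta$.

**3 implies 4, and 4 implies 5.** The first implication is Theorem 4.1(a). The second is immediate.

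**5 implies 1.** Given a gamble, let $p$ be the probability of the better successor. By heredity, every $p\in[0,1]$ gives a kernel in $\mathcal K$. Put $p^*=(j-j_0)/(j_1-j_0)$. From $s$, optimal policies use exit $j$ surely when $p<p^*$, and never when $p>p^*$.

Use the hierarchy of Appendix B, with the indicator of door $j$ as the flat reward. Then $v$ jumps from $1$ to $0$ at $p^*$. Lemma B.2 gives $\tau=\infty$ for all $\varepsilon,\delta<1/2$. ∎

## D Proof of Proposition 3.4

A gamble is specified by its support and by $s$, and it can be checked by graph search. So the problem is in coNP.

For hardness, take a 3-CNF formula with $n$ variables and $r$ clauses. Build the following acyclic graph.

- For each variable $i$, state $x_i$ has one row. Its allowed successors are the two literal states of that variable.
- Each literal state of variable $i$ has one row, with allowed successors $x_{i+1}$ and exit $0$. The state $x_{n+1}$ is exit $1$.
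- Clause state $c_l$ has two rows. One may lead to any literal state of clause $l$, and the other leads to $c_{l+1}$. The state $c_{r+1}$ is exit $0$.
- A root has one row that leads to $x_1$, and one row $\rho$ with allowed successors $c_1$ and exit $2$.

In a gamble we must have $(j_0,j,j_1)=(0,1,2)$. Exit $2$ can be entered only from the root, which has no predecessor. So the random row is $\rho$ and $s$ is the root. A gamble thus exists exactly when the other rows can be made deterministic so that exit $1$ is reachable from $x_1$ but not from $c_1$.

Given a satisfying assignment, send each $x_i$ to its false literal and each false literal forward. Send the true literals to exit $0$, and send the first row of each clause to a true literal. This gives a gamble.

Conversely, in a gamble the path from $x_1$ to exit $1$ visits one literal of each variable. Declare these literals false. No clause row points to one of them, since exit $1$ would then be reachable from $c_1$. So every clause contains a true literal.

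The class therefore has no gamble if and only if the formula is unsatisfiable. ∎

## E Proof of Theorem 4.1

In the next two lemmas we fix $t$ and omit it from the notation.

**Lemma E.1.** *For all $Q,Q'\in\mathcal C$ and all $\theta$, we have $U_\theta(Q')\le e^4U_\theta(Q)$. If the segment from $Q$ to $Q'$ lies in $\mathcal K$, then also*

$$|J_\theta(Q)-J_\theta(Q')|\vee|v(Q)-v(Q')|\le2B\big(\sqrt\phi+\phi\sqrt N\big).$$

*Proof.* Fix a row visited $n$ times, and let $p,p'$ be its distributions under $Q,Q'$. If $n>0$, the inequality $\|\sqrt{\widehat p}-\sqrt p\|_2^2\le\mathrm{KL}(\widehat p\|p)$ and the triangle inequality give $\|\sqrt p-\sqrt{p'}\|_2^2\le4\beta/n$. For every row it follows that

$$\sum_u\frac{(p'_u-p_u)^2}{p_u+p'_u}\le2\wedge2\|\sqrt p-\sqrt{p'}\|_2^2\le2w(\rho). \tag{4}$$

Let $Q_x=(1-x)Q+xQ'$ for $0<x<1$, and run $\theta$ under $Q_x$. If transition $i$ goes from row $\rho_i$ to state $u_i$, its score is

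$$\xi_i=\frac{Q'(u_i|\rho_i)-Q(u_i|\rho_i)}{Q_x(u_i|\rho_i)}.$$

The $\xi_i$ are martingale differences. Since $Q_x\ge(x\wedge(1-x))(Q+Q')$, inequality (4) bounds their conditional variances by $c(x)^2w(\rho_i)$, where

$$c(x)=\sqrt{\frac2{x\wedge(1-x)}},\qquad \int_0^1c(x)\,dx=4.$$

Put $\Xi=\sum_i\xi_i$. Differentiating the probability of an episode gives $\frac d{dx}\mathbb E[F]=\mathbb E[F\Xi]$ for every function $F$ of the episode.

Let $X_i=\sum_{j\le i}w(\rho_j)$, which is known before transition $i$. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ contains the terms with $X_i\le1$. Abbreviate $U=U_\theta(Q_x)$ and $c=c(x)$. Then

$$\mathbb E[\Xi'^2]\le c^2U,\qquad \mathbb E|\Xi''|\le c\sqrt N\,\mathbb P(X_N>1)\le c\sqrt N\,U. \tag{5}$$

The first bound holds because the weights of the terms in $\Xi'$ sum to at most $1\wedge X_N$. The second follows by conditioning on the history at the first index with $X_i>1$.

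If $\Xi''\ne0$, then $1\wedge X_N=1$. So $\mathbb E[(1\wedge X_N)\Xi'']=\mathbb E[\Xi'']=0$. Cauchy–Schwarz and (5) now give

$$\Big|\frac{dU}{dx}\Big|=\big|\mathbb E[(1\wedge X_N)\Xi']\big|\le\sqrt U\cdot c\sqrt U=cU.$$

Grönwall's inequality proves the first claim.

Now suppose that the segment lies in $\mathcal K$, so that the flat return $Y$ lies in $[0,B]$. Convexity of $\mathcal C$ gives $U\le\phi$. By (5),

$$\Big|\frac d{dx}J_\theta(Q_x)\Big|=\big|\mathbb E[(Y-B/2)\Xi]\big|\le\frac B2\,c(x)\big(\sqrt\phi+\phi\sqrt N\big). \tag{6}$$

Integrating proves the bound for $J_\theta$.

In both cases of the theorem, $v$ does not depend on tie-breaking on $\mathcal K$. So $x\mapsto v(Q_x)$ is continuous by Lemma B.1. At each $x$ it equals one of finitely many polynomials $J_\theta(Q_x)$. Distinct polynomials agree at finitely many points, and between consecutive such points $v$ must follow a single polynomial. Hence (6) holds for $v$ at all but finitely many $x$, and integrating proves the bound for $v$. ∎

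The next lemma handles the unvisited rows. It is the only place where the size of $\kappa$ matters.

**Lemma E.2.** *In case (a), let $Q,Q'\in\mathcal K\cap\mathcal C$ agree on all visited rows. Then*

$$|J_\theta(Q)-J_\theta(Q')|\le B\phi\quad\text{for all }\theta,\qquad |v(Q)-v(Q')|\le8\kappa BN\phi.$$

*Proof.* Unvisited rows have $w=1$. Under any hierarchical policy and either kernel, an episode therefore uses such a row with probability at most $\phi$. Until it does, the two kernels can be coupled to agree. This proves the first bound.

Let $\pi,\pi'$ be the optimal subproblem policies for $Q,Q'$. Fix a subproblem and an initial state, and omit them from the notation. Let $b,b'$ be the probabilities that a call of $\pi$ or $\pi'$, respectively, uses an unvisited row. Each is the same under both kernels. The local values satisfy

$$V_Q^\pi\le V_{Q'}^\pi+Hb\le V_{Q'}^{\pi'}+Hb\le V_Q^{\pi'}+H(b+b').$$

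Apply $(\mathrm A_\kappa)$ at $Q$, and then change the kernel of $\pi'$ to $Q'$. The total variation distance between $\mu_Q^\pi$ and $\mu_{Q'}^{\pi'}$ is at most $\kappa H(b+b')+b'$. The corresponding flat rewards differ by at most $\kappa H(b+b')+Hb'$. Both quantities are at most $2\kappa H(b+b')$.

Fix an SMDP policy. Let $\mathbf P,\mathbf V$ be its transition probabilities and values under $(Q,\pi)$, and let $\mathbf P',\mathbf V'$ be those under $(Q',\pi')$. Values lie in $[0,B]$ at states reachable in the respective process. For a state $\sigma$ reachable in both processes at call $h$, separating the common part of the two transition distributions gives

$$|\mathbf V_h-\mathbf V'_h|(\sigma)\le2\kappa H(1+B)(b+b')+\sum_{\sigma'}(\mathbf P_h\wedge\mathbf P'_h)(\sigma'|\sigma)\,|\mathbf V_{h+1}-\mathbf V'_{h+1}|(\sigma').$$

Here $b,b'$ refer to the call made at $(h,\sigma)$.

Unroll this inequality, bounding $\mathbf P\wedge\mathbf P'$ by $\mathbf P$ for the terms in $b$ and by $\mathbf P'$ for the terms in $b'$. Each of the resulting $2\mathbf H$ expectations is the probability that a given call uses an unvisited row, so it is at most $\phi$. The initial values differ by at most $4\kappa N(1+B)\phi\le8\kappa BN\phi$. Maximizing over the SMDP policy proves the second bound. ∎

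**High-probability events.** For the analysis, let the sampling rule run for all $T$ episodes. For $n$ independent draws from a distribution $p$ on $S$ points,

$$\mathbb P\big(n\,\mathrm{KL}(\widehat p\|p)>\beta\big)\le(n+1)^Se^{-\beta}$$

(Cover and Thomas, 2006, Theorem 11.2.1). Apply this to the first $n$ samples of each row, for all $n\le NT$. By a union bound, with probability at least $1-\delta/2$ we have $P\in\mathcal C^t$ for all $t\le T$.

Let $\zeta_t=1\wedge\sum_iw^t(\rho_i)$, evaluated on episode $t+1$. Its conditional mean is $\bar\zeta_t=U^t_{\theta^{t+1}}(P)$, where $\theta^{t+1}$ is the policy played. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_t(\bar\zeta_t/2-\zeta_t)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{t<T}\bar\zeta_t\le2\sum_{t<T}\zeta_t+2\log(2/\delta).$$

We work on the intersection of these two events.

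**Stopping time.** Fix a row, and write $n=n^t(\rho)$ and $d=n^{t+1}(\rho)-n$. We have $w^t(\rho)\le8\beta/(n+4\beta)$, and $1\wedge z\le\log_2(1+z)$ for $z\ge0$. Hence

$$1\wedge\big(d\,w^t(\rho)\big)\le8\beta\log_2\frac{n+d+4\beta}{n+4\beta}.$$

The right-hand side telescopes in $t$. Summing over rows gives $\sum_{t<T}\zeta_t\le8SA\beta\log_2(1+NT)$.

Lemma E.1 gives $\phi^t\le e^4\bar\zeta_t$. Since $\log(2/\delta)\le\beta$ and $18e^4<1000$, we obtain

$$\sum_{t<T}\phi^t\le18e^4SA\beta\log_2(1+NT)<T\phi_0.$$

So the algorithm stops at some $t<T$. Solving the inequality that defines $T$ gives the stated order.

**Correctness.** Let $Q$ be the selected kernel and $\theta$ the returned policy, so that $J_\theta(Q)=v(Q)$. Let $\phi\le\phi_0$ be the value of $\phi^t$ at stopping.

In case (b), a valid $Q$ exists because $P\in\mathcal K\cap\mathcal C^t$. The segment from $P$ to $Q$ lies in $\mathcal K$, and Lemma E.1 gives

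$$|J_\theta(P)-v(P)|\le|J_\theta(P)-J_\theta(Q)|+|v(Q)-v(P)|\le4B\sqrt\phi+4B\sqrt N\phi.$$

In case (a), let $\widetilde P$ equal $\widehat P^t$ on visited rows and $P$ elsewhere. Its support is contained in that of $P$, so the segment from $P$ to $\widetilde P$ lies in $\mathcal K$. Also $\widetilde P\in\mathcal C^t$, which shows that a valid $Q$ exists. Apply Lemma E.1 to $P,\widetilde P$ and Lemma E.2 to $\widetilde P,Q$. This gives

$$|J_\theta(P)-v(P)|\le4B\big(\sqrt\phi+\phi\sqrt N\big)+B\phi+8\kappa BN\phi\le4B\sqrt\phi+13\kappa BN\phi.$$

In both cases the error is at most $4B\sqrt{\phi_0}+DB\phi_0\le\varepsilon$. ∎

## F Proof of Proposition 4.2

The states are $s,d_1,d_2,z,y,e$. Only $s$ has two actions. Action $i\in\{1,2\}$ leads to $z$ with probability $p_i$ and to $d_1$ otherwise. State $z$ leads to $y$ with probability $x$ and to $e$ otherwise. The remaining transitions are

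$$d_1\to d_2\to z,\qquad y\to z,\qquad e\to e.$$

The class consists of all $(p_1,p_2,x)\in[0,1]^3$, so it is hereditary and convex. The local and flat rewards both equal the indicator of $y$, and $H=5$.

No transition enters $s$, so all policies coincide from the other states. From $s$, going directly to $z$ gives expected reward $x+x^2$ and final state $z$ with probability $x^2$. Going through $d_1$ gives expected reward $x$ and final state $z$ with probability $x$. In both cases the only other final state is $e$.

The two actions at $s$ therefore satisfy

$$\Delta=|p_1-p_2|\,x^2,\qquad \|\mu^1-\mu^2\|_1=2|p_1-p_2|\,x(1-x).$$

Their flat values differ by exactly $\Delta$. The distance vanishes whenever $\Delta=0$, so every kernel is well-posed. It also vanishes for $x\in\{0,1\}$, so the deterministic kernels satisfy $(\mathrm A_1)$.

For $p_1\ne p_2$ and $x>0$, condition (1) requires $\kappa\ge(1-x)/x$. This is unbounded as $x\to0$. ∎
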